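\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{The Sample Complexity of Estimating Phi-Divergence on the Best Partition into Hyperrectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partition methods replace the $\phi$-divergence between two distributions on $\R^d$ by the divergence
between their masses on $m$ hyperrectangles. We ask how many samples are needed to estimate the largest
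divergence that such a partition can retain. For a partition fixed in advance, about $m/\log m$ samples
are known to suffice. We prove that this logarithmic saving is lost entirely in every dimension $d\ge3$.
Any estimator needs order $m$ samples, and the plug-in estimator on the empirically best partition is
optimal up to a factor $\log\log m$. For the multivariate $A_m$ distance the bounds also match in the
accuracy. In the plane the saving is at most $(\log m)^{1/2+o(1)}$, even for tree partitions.
\end{abstract}

\section{Introduction}
For probability distributions $P\ll Q$ on $\R^d$ and a finite partition $\pi$, write
\[
D_\phi(P\|Q)=\int\phi\Big(\frac{dP}{dQ}\Big)dQ,\qquad
D_\phi^\pi(P\|Q)=\sum_{I\in\pi}Q(I)\,\phi\Big(\frac{P(I)}{Q(I)}\Big).
\]
The second quantity never exceeds the first. A data dependent partition method chooses $\pi$ from the
samples and evaluates $D^\pi_\phi$ at the empirical distributions. The natural benchmark for a method with
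$m$ cells is the supremum of $D^\pi_\phi$ over the partitions that it may use. This supremum can be
estimated without any smoothness assumption. It is the value of the optimal quantizer for detection
\cite{lexa}, and for total variation it determines the error of the best classifier built on $m$ cells.

Wang, Kulkarni and Verd\'u \cite{wkv} proved consistency of an equal-mass partition estimator on the line.
Silva and Narayanan \cite{sn} treated multivariate partitions through the uniform bounds of Lugosi and
Nobel \cite{ln}. Luo and Mehrotra \cite{lm} asked how the number $n$ of samples must grow with the number
$m$ of hyperrectangles. Their bound on the partition error requires $n$ of order $m^{d-1+1/d}$, and their
final result for Lipschitz densities requires order $m^{d+3+1/d}$. In all of these works the number of
samples per cell tends to infinity.

Results on finite alphabets suggest that this requirement might be a weakness of plug-in estimation. When
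$\pi$ is fixed, order $m/\log m$ samples are necessary and sufficient for total variation \cite{vv,jhw},
and for the Kullback--Leibler (KL) divergence with a bounded likelihood ratio \cite{bzlv,hjw}. Most cells
may then be empty. For the best partition, the bounds known to us are the lower bound $m/\log m$ inherited
from this case and the upper bound $m\log m$ from the Vapnik--Chervonenkis (VC) dimension, see \cite{dls}.
The same gap occurs for the multivariate $A_m$ distance, although testing whether that distance is zero
takes only about $m^{6/7}$ samples \cite{dkl}. It also occurs in property testing. There the lower bound of
Blais, Ferreira Pinto and Harms \cite{bfh} for decision trees is $m/\log m$, and Ferreira Pinto and Harms
\cite{fh} ask whether such logarithmic savings over learning are attainable.

In this paper we show that for $d\ge3$ no saving is possible (Theorem~\ref{thm:three}). Uniformly
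consistent estimation requires $m=o(n)$ whatever the estimator, and the plug-in estimator achieves it when
$m\log\log m=o(n)$. We also show that $m/\log m$ samples already fail in the plane, for tree partitions
and for the coordinate-by-coordinate partitions of \cite{lm} once the numbers of cuts are left free
(Theorem~\ref{thm:two}).

The lower bounds are our contribution, and they use several known ideas. Linear lower bounds from sparse
constraint systems go back to Bogdanov, Obata and Trevisan \cite{bot}. Our second moment computation is of
the kind used for block models \cite{mns}, and subdivided graphs were represented by boxes in $\R^3$ by
Chleb\'ik and Chleb\'ikov\'a \cite{cc}. The planar proof uses moment matching, as in Wu and Yang
\cite{wy}, and the dual form \cite{bivw} of the approximate degree of the OR function \cite{ns}. Its new
element is a pair of distributions in which many hard problems, one for each aspect ratio, share the same
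probability mass, while a partition can use only one of them in each region.

\section{The Best Partition and Its $\phi$-Divergence}
A hyperrectangle is a product of $d$ intervals. The dimension $d$ is fixed throughout.

\begin{definition}
Let $\cB_m$ be the family of all partitions of $\R^d$ into at most $m$ hyperrectangles. Let
$\cT_m\subset\cB_m$ consist of the \emph{tree} partitions, obtained by repeatedly cutting one cell with an
axis-parallel hyperplane. Let $\cS_m\subset\cT_m$ consist of the \emph{sequential} partitions, obtained by
cutting along the first coordinate, then cutting each piece along the second, and so on.
For $\cA\subset\cB_m$ put
\[
D_\phi^{\cA}(P\|Q)=\sup_{\pi\in\cA}D^\pi_\phi(P\|Q),\qquad
A_m(P,Q)=\sup\sum_{i=1}^m|P(I_i)-Q(I_i)|,
\]
where the last supremum is over disjoint hyperrectangles $I_1,\dots,I_m$, which need not cover $\R^d$.
\end{definition}
The partitions of \cite{lm} are sequential, with $m^{1/d}$ pieces at every step.

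\begin{assumption}\label{ass}
\emph{(a)} The function $\phi$ is convex and continuous on $[0,\infty)$, $\phi(1)=0$, and $\phi$ is not
affine on any neighborhood of $1$. \emph{(b)} $P\le LQ$ for a fixed constant $L>1$.
\end{assumption}
Part (a) covers the KL, Hellinger, total variation and $\chi^2$ divergences. Densities are not required.

\begin{definition}
For a functional $F(P,Q)$, let $n^*(F,\eps)$ be the least $n$ for which some estimator, given $n$ i.i.d.\
samples from each of $P$ and $Q$, has error at most $\eps$ with probability at least $2/3$ for every pair
$P\le LQ$.
\end{definition}

\begin{table}[h]
\centering
\caption{Orders of $n^*$ proved in this paper. Here $\gamma>0$ is arbitrary, and the accuracy is a small
constant in the first three rows.}
\begin{tabular}{llll}
\hline\hline
Functional & Dimension & Necessary & Sufficient\\
\hline
Best sequential partition & $d\ge2$ & $m/(\log m)^{2/3+\gamma}$ & $m\log\log m$\\
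Best tree partition, or best partition & $d\ge2$ & $m/(\log m)^{1/2+\gamma}$ & $m\log\log m$\\
Best partition & $d\ge3$ & $m$ & $m\log\log m$\\
$A_m$ distance & $d\ge3$ & $m/\eps^2$ & $(m\log\log m)/\eps^2$\\
\hline\hline
\end{tabular}
\end{table}

The upper bounds use the following estimator. Replace $\phi$ on $(L,\infty)$ by a tangent at $L$, which
changes no divergence under Assumption~\ref{ass}. Then $\Phi(x,y)=y\phi(x/y)$ extends to a continuous
homogeneous function on $\R_+^2$. Hence for each $\eps>0$ there is $K(\eps)\ge1$ with
\begin{equation}\label{eq:K}
|\Phi(u)-\Phi(v)|\le K(\eps)\|u-v\|_1+\tfrac\eps8(\|u\|_1+\|v\|_1),\qquad u,v\in\R^2_+ .
\end{equation}
If $\phi$ is Lipschitz on $[0,L]$, then $K$ can be taken constant. With $P_n,Q_n$ the empirical
distributions, let
\begin{equation}\label{eq:est}
\widehat D=\max_{\pi\in\cA}\sum_{I\in\pi}\Phi\big(P_n(I),Q_n(I)\big).
\end{equation}

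The lower bounds use pairs of one form. Let $\theta=\min\{1/2,L-1\}$. Adding a multiple of $t-1$ to
$\phi(t)$ changes no $D^\pi_\phi$, so we may assume that $\phi(1+\theta)=\phi(1-\theta)=:\kappa$.
Assumption~\ref{ass}(a) gives $\kappa>0$. For probability measures $\mu_+$ and $\mu_-$, put
\begin{equation}\label{eq:PQ}
\mu=\tfrac12(\mu_++\mu_-),\quad \nu=\tfrac12(\mu_+-\mu_-),\quad Q=\mu,\quad P=\mu+\theta\nu .
\end{equation}
Since $\phi$ is convex and is Lipschitz on $[1-\theta,1+\theta]$, there is a constant $C_\phi$ such that
every cell satisfies
\begin{equation}\label{eq:cell}
\max\big\{-C_\phi|\nu(I)|,\ \kappa\mu(I)-C_\phi(\mu(I)-|\nu(I)|)\big\}
\le\Phi(P(I),Q(I))\le\kappa|\nu(I)|.
\end{equation}
Call two priors on $(\mu_+,\mu_-)$ \emph{$n$-indistinguishable} if the laws that they induce on $2n$
samples from each of $\mu_+$ and $\mu_-$ are within total variation distance $1/20$.

\begin{proposition}\label{prop:two}
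Suppose that two priors are $n$-indistinguishable, that $F\le u$ with probability at least $7/8$ under one,
and that $F>u+2\eps$ with probability at least $7/8$ under the other. Then $n^*(F,\eps)>n$.
\end{proposition}
\begin{proof}
Both $P$ and $Q$ are known mixtures of $\mu_+$ and $\mu_-$, so $n$ samples from each can be simulated.
Comparing a successful estimator with $u+\eps$ would give a test whose two error probabilities sum to at
most $2(1/3+1/8)<19/20$, which is impossible.
\end{proof}

\section{A uniform bound on the partition error}
The next lemma sharpens \cite[Lemma 2]{lm}. It applies the interval tree of computational geometry and the
following form of the VC inequality \cite[Chapters 2--4]{dl}: for a class of sets of VC dimension $v$,
$\sup_U|P_n(U)-P(U)|\le C\sqrt{(v+\log(1/\delta))/n}$ with probability at least $1-\delta$.

\begin{lemma}[The error of all partitions]\label{lem:vc}
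Let $m\ge3$. With probability at least $1-\delta$, all disjoint hyperrectangles $I_1,\dots,I_m$ satisfy
\[
\sum_{i=1}^m|P_n(I_i)-P(I_i)|\le C_d\sqrt{\frac{m\log\log m+\log(1/\delta)}{n}}.
\]
\end{lemma}
\begin{proof}
The sum is at most $2\sup_U|P_n(U)-P(U)|$, where $U$ ranges over unions of at most $m$ disjoint
hyperrectangles. We show that this class has VC dimension $O(m\log\log m)$.

The function $\psi(N,m)=m\log(2+N/m)$ is increasing, concave and homogeneous, hence superadditive. Fix
$H\ge1+\log_2N$. We claim that at most $\exp\{C_d\psi(H^dN,m)\}$ different collections of nonempty subsets
can be cut from $N$ indexed points by at most $m$ disjoint hyperrectangles. This is trivial for $d=0$.

For $d\ge1$, split the points by a hyperplane at a median of the first coordinate, and recurse on the
points strictly on either side. The resulting tree has at most $N$ nodes. If node $w$ holds $N_w$ points,
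then $\sum_wN_w\le HN$. Send each hyperrectangle that contains a point down the tree until it meets the
hyperplane of a node. The $m_w$ hyperrectangles that stop at $w$ have disjoint projections on the other
$d-1$ coordinates. The collection is therefore determined by three choices.
\begin{itemize}
\item The numbers $m_w$, in at most $\binom{N+m}{m}$ ways.
\item At each node, the subsets cut out by the projections. By induction and superadditivity there are at
most $\exp\{C_{d-1}\psi(H^dN,m)\}$ choices in all.
\item For each of these subsets, an interval of the first coordinate. A subset of size $s$ allows at most
$s^2$ choices and the sizes sum to at most $HN$, which gives at most $\exp\{2\psi(HN,m)\}$ choices.
\end{itemize}
This proves the claim. A shattered set of size $N=tm$ thus satisfies
$t\le C\log\{2+t(1+\log_2(tm))^d\}$, and so $t=O(\log\log m)$.
\end{proof}

\section{A hard family of distributions in three dimensions}
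In this section we encode the ground state of a spin system in the best partition. By the theorem of
Erd\H{o}s and Sachs \cite{es}, for every large even $N$ there is a $16$-regular graph on $\{1,\dots,N\}$
with girth at least $(\log N)/3$. Fix one. Its edge set $E$ has size $8N$. For $\sigma\in\{\pm1\}^E$ let
\[
M(\sigma)=\max_{s\in\{\pm1\}^N}\sum_{uv\in E}\sigma_{uv}s_us_v .
\]
Under the \emph{null} prior $\sigma$ is uniform. Under the \emph{planted} prior $\sigma_{uv}=s_us_v$ with
$s$ uniform.

\begin{lemma}[Encoding a spin system]\label{lem:three}
There are absolute constants $c,C>0$ with the following property. For every large even $N$, integer
$R\ge1$ and $\eps\in(0,1/2]$, there are a number $Z\in[RN,CRN]$ and pairs $(\mu_+,\mu_-)$ on $\R^3$,
indexed by $\sigma$, such that:
\begin{itemize}
\item[\emph{(a)}] Every hyperrectangle has $Z|\nu(I)|\le5$, and any $m$ disjoint hyperrectangles satisfy
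\[
Z\sum_I|\nu(I)|\le R\big(300N+\eps M(\sigma)\big)+3(m-72RN).
\]
\item[\emph{(b)}] Equality holds for some family of $72RN$ disjoint hyperrectangles. Each of them has
$|\nu(I)|=\mu(I)$, and the rest of $\R^3$ can be partitioned into at most $CN$ hyperrectangles.
\item[\emph{(c)}] Under the planted prior $M(\sigma)=8N$. Under the null prior $M(\sigma)\le4N$ with
probability at least $7/8$. The two priors are $n$-indistinguishable for $n\le cN/\eps^2$.
\end{itemize}
\end{lemma}

We first describe the construction. Number by $f=1,\dots,32N$ the triples $(uv,a,b)$ with $uv\in E$,
$u<v$ and $a,b\in\{\pm1\}$. Put $X=128N+4$ and $Y=8N+8$. We use three kinds of flat rectangles, called
\emph{panels}.
\begin{itemize}
\item Each vertex $v$ has two \emph{spin panels},
\[
(v,+)=[0,X]\times\{8v+2\}\times[0,4],\qquad (v,-)=[0,X]\times[8v,8v+6]\times\{2\}.
\]
\item Each triple $f$ has a \emph{bridge} $[4f,4f+3]\times[0,Y]\times\{6\}$.
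\item Each triple $f=(uv,a,b)$ has two \emph{posts}, one to $(u,-a)$ at $x=4f+1$ and one to $(v,-b)$ at
$x=4f+2$. A post to $(w,+)$ is $\{x\}\times[8w+1,8w+3]\times[3,7]$. A post to $(w,-)$ is
$\{x\}\times[8w+4,8w+5]\times[1,7]$.
\end{itemize}
The two spin panels of a vertex cross, and each post crosses its bridge and its spin panel. These crossings
are transversal. All other pairs are disjoint, and no corner of a panel lies in another panel.

Thicken each panel $A$ slightly and slice it, parallel to itself, into $R_A$ \emph{layers}. Here $R_A=32R$
for spin panels and $R_A=R$ otherwise. Call the corners of the layers \emph{marked points}. Move the faces
slightly so that marked points of different panels have no coordinate in common. If these changes are small
enough, then disjoint panels stay disjoint and no marked point lies in another panel. Also, when two panels
cross, the interior of every layer of one meets the interior of every layer of the other.

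Let $w_A=4$ for spin panels and posts, and let $w_A=\frac92-\eps\sigma_{uv}ab\in[4,5]$ for the bridge of
$(uv,a,b)$. Around each marked point $p$ of $A$ place eight atoms $p+\xi e$, $e\in\{\pm1\}^3$, with signed
weights $\chi(p)e_1e_2e_3w_A/8$. Here $\xi>0$ is much smaller than every nonzero difference between
coordinates of marked points. Choose $\chi(p)=\pm1$ so that the eight atoms inside the $i$-th layer all
have sign $(-1)^i$. The requirements of two consecutive layers agree, because crossing their common face
flips one component of $e$.

The total absolute weight $Z=\sum_A4(R_A+1)w_A$ is of order $RN$ and does not depend on $\sigma$. Let $\nu$
be the signed weights divided by $Z$, let $\mu=|\nu|$, and let $\mu_\pm=\mu\pm\nu$. These are probability
measures because the weights around each marked point sum to zero.

\begin{proof}[Proof of \emph{(a)}]
The atoms around $p$ contribute to $Z\nu(I_1\times I_2\times I_3)$ the amount
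\[
\frac{\chi(p)w_A}{8}\prod_{j=1}^3\big(\mathbf 1\{p_j+\xi\in I_j\}-\mathbf 1\{p_j-\xi\in I_j\}\big).
\]
This vanishes unless every $p_j$ is within $\xi$ of an endpoint of $I_j$. The contributing points thus take
at most two values in each coordinate. There are at most eight of them, so $Z|\nu(I)|\le5$.

If at most four points contribute, then $Z|\nu(I)|<3$. If five or more contribute, both values occur in
each coordinate. Any five vertices of a cube are connected by the relation of sharing a coordinate, so these
points belong to a single panel $A$. Hence $I$ is a union of consecutive layers of $A$, up to moving its
faces by $\xi$, and $Z|\nu(I)|\le w_A$. In this case we say that $I$ \emph{uses} $A$.

At most $R_A$ disjoint hyperrectangles use $A$, and two crossing panels cannot both be used. Therefore
\begin{equation}\label{eq:profit}
Z\sum_I|\nu(I)|\le3m+\max_{\mathcal F}\sum_{A\in\mathcal F}R_A(w_A-3),
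\end{equation}
where $\mathcal F$ ranges over families of pairwise disjoint panels.

Suppose that $\mathcal F$ contains neither spin panel of $v$. Adding $(v,+)$ gains $32R$, and removing its
at most $32$ posts loses at most $32R$. We may therefore assume that $\mathcal F$ contains exactly one spin
panel $(v,s_v)$ for each $v$. Both posts of $(uv,a,b)$ are then available precisely when
$(a,b)=(s_u,s_v)$. A post gains $R$ and a bridge gains between $R$ and $2R$. It is thus optimal to take the
two posts of this triple and the bridges of the other three triples. The gain from the edge $uv$ is
$R(\frac{13}2+\eps\sigma_{uv}s_us_v)$. The maximum in \eqref{eq:profit} equals $R(84N+\eps M(\sigma))$,
which gives (a).
\end{proof}

\begin{proof}[Proof of \emph{(b)}]
Take all layers of the optimal family just described. There are $32RN+5R|E|=72RN$ of them. Each contains
exactly eight atoms, all of one sign and of total weight $w_A$. So equality holds in \eqref{eq:profit}.

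To fill the remaining space, first cut it at $z=5$. Below this plane, cut at $y=8v-1$ for every $v$. Each
slab meets at most $66$ panels. Above the plane, cut at $x=4f-\frac12$ for every $f$. Each slab meets at
most three panels. Inside a slab, the outer faces of these thickened panels generate a grid of boundedly
many hyperrectangles. Keep those that lie outside the chosen panels. Their total number is $O(N)$,
uniformly in $R$.
\end{proof}

\begin{proof}[Proof of \emph{(c)}]
The planted value is immediate. Under the null prior, Hoeffding's inequality bounds the probability that
$M(\sigma)>4N$ by $2^Ne^{-|E|/8}=(2/e)^N$.

We may take $n=\lfloor cN/\eps^2\rfloor$. Observe Poisson processes with intensities $4n\mu_+$ and
$4n\mu_-$. Each has at least $2n$ points except with probability $o(1)$ as $N\to\infty$, so it suffices to
compare the laws of these processes.

Only the counts on the bridges depend on $\sigma$. Given $\sigma$ they are independent across edges. The
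counts for an edge $uv$ have a mass function $f_+$ or $f_-$ according to $\sigma_{uv}$. Their means total
$O(n/N)$ and change by factors $1+O(\eps)$ with this sign. The squared Hellinger distance between Poisson
vectors with means $(t_i)$ and $(t_i')$ is at most $\sum_i(\sqrt{t_i}-\sqrt{t'_i})^2$. Hence
\[
\lambda:=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=O(\eps^2n/N).
\]
Choose $c$ so that $16\lambda\le e^{-6}$.

The likelihood ratio of the planted law to the null law is $\E_s\prod_{uv}(1+s_us_vU_{uv})$, where
$U_{uv}=(f_+-f_-)/(f_++f_-)$. Under the null law the $U_{uv}$ are independent with mean $0$ and variance
$\lambda$. The second moment of the ratio is therefore $\sum_{E'}\lambda^{|E'|}$, summed over the sets
$E'\subset E$ in which all degrees are even. Each such set is an edge-disjoint union of cycles. So the
second moment is at most
\[
\prod_{\text{cycles }\Gamma}(1+\lambda^{|\Gamma|})
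\le\exp\Big(\sum_{j\ge(\log N)/3}N(16\lambda)^j\Big)\le e^{2/N},
\]
and the total variation distance tends to zero.
\end{proof}

\section{A hard family of distributions in the plane}
The construction above needs a third dimension so that bridges can pass over spin panels. In the plane we
use instead the competition between rectangles of different aspect ratios.

\begin{lemma}[Competing aspect ratios]\label{lem:two}
Fix an integer $r\ge1$ and $\beta,\gamma\in(0,1)$, and let $a=(1-\gamma)(2-2^{-r})$. There is $c>0$ such
that, for all large $m$, there are priors $0$ and $1$ on pairs $(\mu_+,\mu_-)$ on $\R^2$ with the following
properties.
\begin{itemize}
\item[\emph{(a)}] Under prior $1$, with probability at least $7/8$, some $\pi\in\cT_m$ has
$\sum_{I\in\pi}|\nu(I)|\ge1-\beta$. If $r=1$, we can take $\pi\in\cS_m$.
\item[\emph{(b)}] Under prior $0$, with probability at least $7/8$, every family of at most $m$ disjoint
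rectangles has $\sum_I|\nu(I)|\le\beta$.
\item[\emph{(c)}] The priors are $n$-indistinguishable for $n\le cm/(\log m)^{1/a}$.
\end{itemize}
\end{lemma}

The construction rests on two moment matching statements.

\begin{proposition}\label{prop:mm}
Fix $\delta\in(0,1/2)$. There are constants $c_\delta,C_\delta>0$ for which the following hold.
\begin{itemize}
\item[\emph{(i)}] For large $J$ there are laws $\Pi_0,\Pi_1$ on $\{0,1\}^J$ that agree on every
$\lfloor c_\delta\sqrt J\rfloor$ coordinates, with $\Pi_0(\mathbf 0)\ge1-\delta$ and
$\Pi_1(\mathbf 0)\le\delta$.
\item[\emph{(ii)}] For $k\ge2$ there are an integer $h\in[k^2,C_\delta k^2]$ and laws $\Gamma_0,\Gamma_1$
on pairs $(g_+,g_-)$ of probability vectors on $h$ symbols. They are invariant under cyclic shifts of the
symbols and have the same moments up to total degree $k$. The mean of $\TV(g_+,g_-)$ is at most $\delta$
under $\Gamma_0$ and at least $1-\delta$ under $\Gamma_1$.
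\end{itemize}
\end{proposition}
\begin{proof}
For $T\ge1$ and $\delta'\in(0,1/2)$, let $\eta=\delta'/(16T^2)$. Interpolate at the $T+1$ extrema $z_j$ of
the Chebyshev polynomial of degree $T$ on $[\eta,1]$. This gives $p(0)=\sum_jc_jp(z_j)$ for all polynomials
of degree at most $T$. The $c_j$ sum to $1$ and alternate in sign. Taking $p$ to be the Chebyshev
polynomial,
\[
\sum_j|c_j|=\cosh\Big(T\log\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)\le\cosh\sqrt{\delta'}\le1+\delta'.
\]
Move the negative terms of the interpolation formula to its left side and normalize. We obtain probability
measures $\tau_0,\tau_1$ on $\{0\}\cup[\eta,1]$ with equal moments up to order $T$, such that
$\tau_0(\{0\})\ge1-\delta'$ and $\tau_1(\{0\})=0$.

For (i), take $\delta'=\delta$ and $T=\lfloor c_\delta\sqrt J\rfloor$. Under $\Pi_b$, draw $z\sim\tau_b$
and then $J$ independent Bernoulli$(z)$ bits. If $c_\delta$ is small, then
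$\Pi_1(\mathbf 0)\le(1-\eta)^J\le\delta$.

For (ii), take $T=k$ and $\delta'=\delta/(2+2\log(2/\delta))$. Let $\tilde\tau_b$ equal
$(\eta/z)\tau_b(dz)$ on $[\eta,1]$, with its remaining mass at $0$. These two laws have equal moments of
orders $2,\dots,k$. The mean of $\tilde\tau_1$ is $\eta$, and that of $\tilde\tau_0$ is at most
$\delta'\eta$. Given $b$, let $(w^+,w^-)$ have one of three forms, each with probability $1/3$: the forms
$(z,0)$ and $(0,z)$ with $z\sim\tilde\tau_b$, and the form $(z,z)$ with $z\sim\tilde\tau_{1-b}$. Its joint
moments up to degree $k$ do not depend on $b$.

Take $h-1=\lceil3\log(2/\delta)/\eta\rceil$ independent copies. Put
$g_\pm(i)=w_i^\pm\prod_{j<i}(1-w_j^\pm)$ for $i<h$, and give the remaining mass to the symbol $h$. A
product of at most $k$ entries of $g_+$ and $g_-$ has degree at most $k$ in each copy, so its mean does not
depend on $b$. Write $\omega=(h-1)\eta/3\le1+\log(2/\delta)$. For $b=0$, coupling the two vectors one
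symbol at a time gives
\[
\E\,\TV(g_+,g_-)\le\sum_i\E|w_i^+-w_i^-|\le2\omega\delta'\le\delta .
\]
For $b=1$,
\[
1-\E\,\TV(g_+,g_-)\le\sum_i\E\min\{w_i^+,w_i^-\}+\E g_+(h)\le\omega\delta'+e^{-\omega}\le\delta .
\]
Finally, apply one uniformly random cyclic shift to both vectors.
\end{proof}

We now construct the priors of Lemma~\ref{lem:two}. Asymptotic notation refers to $m\to\infty$, and
constants may depend on $r,\beta,\gamma$.

\emph{Parameters.} Let $\delta=\beta/(11(r+1))$ and $a_i=(1-\gamma)(2-2^{1-i})$. Thus $a_0=0$,
$a_{r+1}=a$, and
\begin{equation}\label{eq:ai}
a_i-a_{i-1}/2=1-\gamma .
\end{equation}
Put $k=\lceil(\log m)^{1/a}\rceil$, take $h$ from Proposition~\ref{prop:mm}(ii), and let $q=h^{10}$. For
$1\le i\le r$ put $J_i=\lceil k^{a_i-a_{i-1}}\rceil$ and $T_i=\lfloor c_\delta\sqrt{J_i}\rfloor$.

\emph{Positions.} An interval of level $0$ consists of $\ell_0=9$ consecutive integers, called positions.
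Its middle position is \emph{active}. An interval of level $i$ consists of $J_i$ intervals of level $i-1$,
its \emph{children}, separated and flanked by $J_i+1$ \emph{gaps} of $\ell_{i-1}+2$ positions each. Its
length $\ell_i$ is of order $k^{a_i}$. Fix the level $r$ interval $\{1,\dots,\Lambda\}$, where
$\Lambda=\ell_r$, together with its descendants. For large $m$, both $\Lambda$ and $\log m$ are at most $h$.

\emph{Blocks.} Let $B=\lfloor m/(hq^{\Lambda-1})\rfloor$. This is positive because
$\Lambda\log q=o(\log m)$. The measures live on a planar grid whose columns and rows are the strings
\[
x=(x_0,x_1,\dots,x_{\Lambda-1}),\qquad y=(y_\Lambda,y_{\Lambda-1},\dots,y_1),
\]
each in lexicographic order. The digit $x_0$ takes $B$ values and every other digit takes $q$ values. Areas
$|\cdot|$ and integrals refer to the uniform probability measure on the grid.

A \emph{block} of an interval $[s,e]$ of positions is a rectangle obtained by fixing $x_{<s}$ and $y_{>e}$.
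It is tiled by a grid of blocks of any subinterval. A block of $[t,t]$ is called a \emph{$t$-site}. All
sites have area $\alpha=B^{-1}q^{1-\Lambda}$, and
\begin{equation}\label{eq:alpha}
h/\alpha\le m\le2h/\alpha .
\end{equation}
As $t$ increases, the $t$-sites become narrower and taller.

\emph{Priors.} Under prior $b$, each of the $B$ blocks of level $r$ receives the bit $b$. A block of level
$i\ge1$ with bit $b'$ draws $(b_1,\dots,b_{J_i})\sim\Pi_{b'}$, and passes $b_j$ to all blocks of its $j$-th
child that it contains. A block of level $0$ with bit $b'$ and active position $t$ draws a pair
$(g_+,g_-)\sim\Gamma_{b'}$ for each $t$-site that it contains. All draws use independent randomness.

Divide the $q$ values of a digit into $h$ equal runs, one for each symbol. For active $t$, let
$\rho_{t,\pm}(x,y)$ be $h$ times the value of $g_\pm$ at the run of $y_t$, using the pair of the $t$-site
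that contains $(x,y)$. For other $t$ let $\rho_{t,\pm}=1$. Thus $0\le\rho_{t,\pm}\le h$, and
$\rho_{t,\pm}$ depends only on $x_{<t}$ and $y_{\ge t}$. Let $\mu_\pm$ have density $\prod_t\rho_{t,\pm}$.
In other words, $x$ is uniform, and $y_\Lambda,\dots,y_1$ are drawn in turn with conditional probabilities
$\rho_{t,\pm}/q$. If $s\le t$, the set $U$ fixes $x_{<t}$ and $y_{\ge s}$, and $U^*$ is the $t$-site
containing $U$, then
\begin{equation}\label{eq:chain}
\mu_\pm(U)=\mu_\pm(U^*)\prod_{p=s}^t\frac{\rho_{p,\pm}}q .
\end{equation}

\emph{Masses of sites.} Let $\mathcal E$ be the event that the average of $\rho_{t,\pm}$ over the digit
$x_{t-1}$ is within $h^{-3}$ of $1$, for every $t\ge2$, both signs, and all values of the other digits.
Given the bits, this is an average of $q$ independent variables in $[0,h]$ with mean $1$. By Hoeffding's
inequality, $\mathcal E$ fails with probability at most $4\Lambda m e^{-2h^2}=o(1)$.

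Every $\Lambda$-site has mass exactly $\alpha$. By \eqref{eq:chain}, the mass of a $(t-1)$-site is the
average over $x_{t-1}$ of $\rho_{t,\pm}$ times the mass of a $t$-site. Downward induction and
$\Lambda\le h$ give, on $\mathcal E$,
\begin{equation}\label{eq:site}
\mu_\pm(U^*)=\alpha\big(1+O(h^{-2})\big)\qquad\text{for every site }U^*.
\end{equation}

\begin{proof}[Proof of \emph{(a)}]
Start from the blocks of level $r$. In each current block select a child with bit $1$, or the first child
if there is none. Split the block into the blocks of that child. At level $0$, split into the sites of the
active position, and cut each site into the $h$ horizontal strips given by the runs. This is a tree
partition with $h/\alpha\le m$ cells. If $r=1$, it is a product grid within each vertical slab of fixed
$x_0$, so it is sequential.

The selected site containing a given point draws from $\Gamma_1$ with probability at least $1-r\delta$.
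Hence $\sum\alpha\,\TV(g_+,g_-)$, summed over the selected sites, is at most $1$ and has mean at least
$1-(r+1)\delta$. By Markov's inequality it is at least $1-10(r+1)\delta$ with probability at least $9/10$.
On $\mathcal E$ it differs from $\sum_I|\nu(I)|$ by $O(h^{-2})$, by \eqref{eq:chain} and \eqref{eq:site}.
\end{proof}

\begin{proof}[Proof of \emph{(b)}]
For active $t$ let $H_t=|\rho_{t,+}-\rho_{t,-}|/2\in[0,h]$. A \emph{rectangle of type $t$} is a rectangle
that is a union of sets fixing $x_{\le t+4}$ and $y_{\ge t-4}$. A \emph{packing} is a family of disjoint
rectangles $I$, each of a designated type $t(I)$. For a block $G$ of level $i$ and $S\subset G$, let
\[
V_G(S)=\max\sum_I\int_{I\cap S}H_{t(I)},
\]
where the maximum is over packings in $G$ whose types lie in the interval of $G$. Then
$0\le V_G(S)\le h|G|$.

\emph{Step 1: reduction to packings.} Work on $\mathcal E$ and let $I$ be a nonempty rectangle of the grid.
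Measure its width $w$ in units in which fixing $x_{\le j}$ gives width $q^{-j}$. Choose $u$ with
$q^{-u}\le w<q^{1-u}$, and then move $u$ to the nearest point of $\{3,\dots,\Lambda-2\}$. Call the sets
fixing $x_{<u+2}$ and $y_{\ge u-2}$ \emph{tiles}. They have width $q^{-u-1}$ and area $\alpha q^{-5}$. Let
$I'$ be the union of the tiles contained in $I$.

The tiles cut by the top and bottom sides of $I$ have total area $O(\alpha q^{-3})$. The other tiles cut by
its sides have total area at most $2|I|/q$. These bounds remain valid when $u$ was moved: for $u=3$ a tile
is a single row, and for $u=\Lambda-2$ it is a single column.

By \eqref{eq:chain} and \eqref{eq:site}, the mean density of $\mu_\pm$ on a tile is
$(1+O(h^{-2}))\prod_{|p-u|\le2}\rho_{p,\pm}$. At most one of these five positions is active. If $t$ is
such a position, then $I'$ has type $t$ and
\[
|\nu(I)|\le\int_{I'}H_t+O\big(|I|/h+h\alpha q^{-3}\big).
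\]
If there is none, the same bound holds without the integral. By \eqref{eq:alpha}, every family of at most
$m$ disjoint rectangles therefore satisfies
\begin{equation}\label{eq:round}
\sum_I|\nu(I)|\le\sum_{G\text{ of level }r}V_G(G)+O(1/h).
\end{equation}

\emph{Step 2: the value of a packing.} We claim that, for a block $G$ of level $i$ with bit $b$ and every
nonrandom $S\subset G$,
\begin{equation}\label{eq:ind}
\E V_G(S)\le\beta_i(b)|S|+\zeta_i|G|.
\end{equation}
Here $\beta_i(0)=(i+1)\delta$, $\beta_i(1)=1$, $\zeta_0=0$ and $\zeta_i=J_i(\zeta_{i-1}+h/q)$.

For $i=0$ we have $V_G(S)\le\int_SH_t$. Cyclic invariance gives $\E H_t=\E\,\TV(g_+,g_-)$ at every point,
so \eqref{eq:ind} holds.

Let $i\ge1$ and $\ell=\ell_{i-1}$, and condition on the bits $b_j$ drawn by $G$. Number the gaps so that
gap $j$ lies between children $j$ and $j+1$. Consider a packing in $G$ and a block of gap $j$. If a
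rectangle whose type lies in one of the children $1,\dots,j$ meets this block, it spans the whole width of
the block. If a rectangle of a later child meets it, it spans the whole height. Two such rectangles would
intersect, so the block meets at most one of the two kinds.

Let $F_j$ be the union of the blocks of gap $j$ that meet a rectangle of the first kind. Then
$F_0=\emptyset$, and the rectangles of child $j$ lie in $F_j\setminus F_{j-1}$. Moreover
$F_{j-1}\subset F_j$. To see this, let $(x,y)$ lie in a block of gap $j-1$ that a rectangle spans
horizontally in row $y'$. The block of gap $j$ through $(x,y)$ contains all rows of that block, so it
contains $(x,y')$. The sets $F_j\setminus F_{j-1}$ are therefore disjoint.

Fix $j$, and fix a block $G'\subset G$ of the interval formed by child $j$ and its two neighboring gaps.
Within $G'$, the set $F_j$ is determined by $2\ell+2$ digits of $x$, and $F_{j-1}$ by $2\ell+2$ digits of
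$y$. So $F=(F_j\setminus F_{j-1})\cap G'$ belongs to a nonrandom list of at most $4^{q^{2\ell+2}}$ sets. On
the other hand, $G'$ contains $q^{2\ell+4}$ blocks $G''$ of child $j$, and these are independent. The
rectangles of child $j$ contribute within $G'$ at most
\[
\Sigma(F)=\sum_{G''}V_{G''}(S\cap F\cap G'').
\]
For fixed $F$, the induction hypothesis gives $\E\Sigma(F)\le\beta_{i-1}(b_j)|S\cap F|+\zeta_{i-1}|G'|$.
The terms of $\Sigma(F)$ are independent and lie in $[0,h|G'|q^{-2\ell-4}]$. Hoeffding's lemma and the
maximal inequality for sub-Gaussian variables give
\[
\E\max_F\{\Sigma(F)-\E\Sigma(F)\}\le h|G'|\sqrt{\frac{q^{2\ell+2}\log4}{2q^{2\ell+4}}}\le\frac hq|G'| .
\]
Sum over $G'$ and $j$, and use the disjointness of the sets $F_j\setminus F_{j-1}$. This yields
\[
\E[V_G(S)\mid b_1,\dots,b_{J_i}]\le\max_j\beta_{i-1}(b_j)\,|S|+\zeta_i|G| .
\]
The maximum is at most $1$. If $b=0$, it equals $i\delta$ with probability at least $1-\delta$. This proves
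\eqref{eq:ind}.

Finally, $\zeta_r=O(\Lambda h/q)=o(1)$. Under prior $0$, the sum on the right side of \eqref{eq:round} thus
has mean at most $(r+1)\delta+o(1)$. Markov's inequality gives (b).
\end{proof}

\begin{proof}[Proof of \emph{(c)}]
Fix a data set, with each point carrying the sign of the measure that it came from. Call a site of an active
position \emph{exposed} if it contains more than $k$ points. A block of level $0$ is exposed if it contains
an exposed site of its active position. A block of level $i\ge1$ is exposed if it contains exposed blocks of
at least $T_i$ different children.

For a block $G$, multiply $\rho_{t,\pm}(z)$ over the data points $z\in G$, with their signs, and over the
positions $t$ in the interval of $G$. Let $\mathcal L_G(b)$ be the prior mean of this product when $G$ has
bit $b$. For blocks of positive level, independence gives
\[
\mathcal L_G(b)=\E_{\Pi_b}\prod_j\ \prod_{G''\subset G\text{ of child }j}\mathcal L_{G''}(b_j).
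\]
If $G$ is not exposed, then $\mathcal L_G(0)=\mathcal L_G(1)$. At level $0$ this follows from
Proposition~\ref{prop:mm}(ii). At level $i$, by induction, the product depends on fewer than $T_i$ of the
bits, and Proposition~\ref{prop:mm}(i) applies. The two priors therefore give the same probability to every
data set with no exposed block of level $r$. It remains to show that such a block is unlikely.

Put $W_i=T_1\cdots T_i$, which is of order $k^{a_i/2}$, and $W=W_r$. An exposed block of level $r$ has a
\emph{witness}, obtained by recursively selecting exposed blocks of $T_i$ different children. It ends in $W$
exposed sites with distinct positions.

We first count the possible witnesses. There are at most $m$ choices of the top block. A witness has
$W/W_{i-1}$ blocks of level $i-1$, each chosen within its parent in at most $J_iq^{\ell_i}$ ways. Each site
is then chosen in $q^8$ ways. By \eqref{eq:ai}, the logarithm of the number of witnesses is at most
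\begin{equation}\label{eq:count}
k^{a_{r+1}}+O\Big(W\log k\sum_{i=1}^rk^{a_i-a_{i-1}/2}\Big)=O(Wk^{1-\gamma}\log k)=o(kW).
\end{equation}

Now fix $(\mu_+,\mu_-)$ in $\mathcal E$ and one possible witness. Let $\omega(z)$ be the number of its sites
that contain $z$. If $s$ and $t$ are the least and greatest positions of these sites, then
$\omega(z)\le t-s+1$. By \eqref{eq:chain} and \eqref{eq:site}, an $s$-site and a $t$-site meet in a set of
mass at most $2\alpha(h/q)^{t-s}$. Hence
\[
\int(e^{\omega}-1)\,d\mu_\pm\le2\alpha W\sum_{j\ge0}e^{j+1}(h/q)^j\le6\alpha W .
\]
If all $W$ sites are exposed, the sum of $\omega$ over the $4n$ data points exceeds $kW$. By the exponential
Markov inequality, this has probability at most $\exp(-kW+24n\alpha W)$. When $n\alpha\le k/48$, this bound
and \eqref{eq:count} show that an exposed block of level $r$ exists with probability $o(1)$. By
\eqref{eq:alpha} and $h\le C_\delta k^2$, the condition holds for $n\le m/(96C_\delta k)$.
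\end{proof}

\section{Sample complexity of the best-partition $\phi$-divergence}
\begin{theorem}[Dimension three and higher]\label{thm:three}
Let Assumption~\ref{ass} hold. There are positive constants $c,C,\eps_0$, depending only on $d,\phi,L$,
with the following properties.
\begin{itemize}
\item[\emph{(a)}] For every $d\ge1$, $m\ge3$ and $\cA\subset\cB_m$, the estimator \eqref{eq:est} satisfies
$\mathbb P\{|\widehat D-D^{\cA}_\phi(P\|Q)|\le\eps\}\ge1-\delta$ whenever
$n\ge CK(\eps)^2\eps^{-2}(m\log\log m+\log(1/\delta))$.
\item[\emph{(b)}] If $d\ge3$, $\eps\le\eps_0$ and $m\ge C/\eps^2$, then
\[
\frac{cm}{\eps}\le n^*(D_\phi^{\cB_m},\eps)\le\frac{CK(\eps)^2\,m\log\log m}{\eps^2},
\qquad
\frac{cm}{\eps^2}\le n^*(A_m,\eps)\le\frac{Cm\log\log m}{\eps^2}.
\]
\end{itemize}
In particular, for $d\ge3$ and $m=m_n\to\infty$, a uniformly consistent estimator of $D_\phi^{\cB_m}$ exists
if $m\log\log m=o(n)$, and only if $m=o(n)$.
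\end{theorem}
\begin{proof}
Summing \eqref{eq:K} over the cells gives
\[
|\widehat D-D_\phi^\cA|\le\frac\eps2
+K(\eps)\sup_{\pi\in\cB_m}\sum_{I\in\pi}\big(|P_n(I)-P(I)|+|Q_n(I)-Q(I)|\big).
\]
Lemma~\ref{lem:vc} now proves (a). The same lemma bounds $|A_m(P_n,Q_n)-A_m(P,Q)|$. This gives both upper
bounds in (b).

For the lower bounds, use the pairs \eqref{eq:PQ} from Lemma~\ref{lem:three}, with any further coordinates
equal to zero. For $A_m$, take $R=1$ and the largest even $N$ with $72N\le m$. Under the planted prior,
$ZA_m/\theta\ge300N+8\eps N$. Under the null prior, $ZA_m/\theta\le300N+4\eps N+432$ with probability at
least $7/8$. The two values of $A_m$ differ by at least a constant times $\eps$, and the priors are
indistinguishable up to $n$ of order $m/\eps^2$.

For $D_\phi^{\cB_m}$, let $C_1$ be the constant in Lemma~\ref{lem:three}(b), and let
$R=\lceil C_2/\eps\rceil$ for a large constant $C_2$. Take the largest even $N$ with $(72R+C_1)N\le m$. The
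condition $m\ge C/\eps^2$ ensures that $R\le N$, so $m-72RN=O(N)$. Under the null prior,
Lemma~\ref{lem:three}(a) and \eqref{eq:cell} give, with probability at least $7/8$,
\[
ZD_\phi^{\cB_m}\le\kappa R(300N+4\eps N)+O(N).
\]
Under the planted prior, use the partition of Lemma~\ref{lem:three}(b). By \eqref{eq:cell}, each layer
contributes exactly $\kappa|\nu(I)|$, and each remaining cell contributes at least $-5C_\phi/Z$. Thus
\[
ZD_\phi^{\cB_m}\ge\kappa R(300N+8\eps N)-O(N).
\]
The constants in $O(N)$ do not depend on $R$. For large $C_2$ the two values therefore differ by at least a
constant times $\eps$. The priors are indistinguishable up to $n$ of order $N/\eps^2$, which is of order
$m/\eps$. In both cases Proposition~\ref{prop:two} completes the proof, after $\eps$ is rescaled by a
constant.
\end{proof}

\begin{theorem}[The plane, trees and sequential partitions]\label{thm:two}
Let Assumption~\ref{ass} hold, and fix $d\ge2$, $\gamma>0$ and $0<\eps<\kappa/2$. For all large $m$,
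\[
n^*(D^\cA_\phi,\eps)\ge\frac{m}{(\log m)^{1/2+\gamma}}\quad\text{if }\cT_m\subset\cA\subset\cB_m,
\qquad
n^*(D^{\cS_m}_\phi,\eps)\ge\frac{m}{(\log m)^{2/3+\gamma}}.
\]
\end{theorem}
\begin{proof}
Use the pairs \eqref{eq:PQ} from Lemma~\ref{lem:two} in the first two coordinates. By \eqref{eq:cell}, with
probability at least $7/8$, the functional is at most $\kappa\beta$ under prior $0$ and at least
$\kappa-C_\phi\beta$ under prior $1$. For small $\beta$ the difference exceeds $2\eps$, so
Proposition~\ref{prop:two} applies. The exponent $1/a$ in Lemma~\ref{lem:two} can be made arbitrarily close
to $1/2$. With $r=1$ it can be made arbitrarily close to $2/3$.
\end{proof}

\begin{remark}
Let $\mu_+$ and $\mu_-$ be the laws of two equally likely classes. The best classifier that is constant on
the cells of $\pi$ has error $\frac12(1-\sum_{I\in\pi}|\nu(I)|)$. By Lemma~\ref{lem:two}, deciding whether
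the best planar decision tree with $m$ leaves has error below $0.01$ or above $0.49$ takes at least
$m/(\log m)^{1/2+o(1)}$ labeled examples. This concerns estimation with noisy labels. The bound $m/\log m$
of \cite{bfh} holds already for noiseless testing, which we do not address.
\end{remark}

\section{Concluding Remarks}
For $d\ge3$ and fixed accuracy, we have determined up to a factor $\log\log m$ how many samples are needed
to estimate the $\phi$-divergence on the best partition into $m$ hyperrectangles. The classical requirement
of many samples per cell is necessary for every estimator. The hard pairs have likelihood ratio in
$[1/2,3/2]$ and are supported on $O(m)$ known points, so the difficulty comes from the choice of the
partition. These lower bounds do not concern the estimation of $D_\phi$ itself under smoothness assumptions.

Besides the factor $\log\log m$, two gaps remain. The dependence on $\eps$ is sharp for the $A_m$ distance,
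but our bounds for partitions of the whole space differ in the power of $\eps$. In the plane, and for trees
in any dimension $d\ge2$, we do not know whether $o(m)$ samples suffice or whether the exponent $1/2$ in
Theorem~\ref{thm:two} is sharp.

\end{document}
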